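# Tie-Breaking Analysis of Gradient Descent for Bipartite Ranking with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

The pairwise hinge loss is regarded as inconsistent for bipartite ranking because its target functions have ties. We ask how kernel gradient descent breaks these ties. The data-free regularized solution is inconsistent for every universal kernel. Nevertheless, with one fixed Mercer kernel, the algorithm run on a sample attains the optimal AUC for every pair of densities: the sample error puts the tied instances in the correct order. For regular completely monotone kernels on an interval, we give a necessary and sufficient condition for consistency in terms of the roughness of the kernel and the balance of the two samples.

## 1. Introduction

This paper studies the order in which a kernel gradient descent algorithm places the instances that its target function leaves tied.

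Let $\rho^+,\rho^-$ be probability measures on a compact metric space $\mathcal X$. The sample $S$ consists of independent points $x_1^+,\dots,x_m^+\sim\rho^+$ and $x_1^-,\dots,x_n^-\sim\rho^-$, with empirical measures $\hat\rho^\pm$. Put $M=\min\{m,n\}$, $N=\max\{m,n\}$, $\rho=\rho^++\rho^-$ and $r=d\rho^+/d\rho$. The ranking risk of $f:\mathcal X\to\mathbb R$, which is one minus its AUC, is

$$\mathcal R(f)=\iint\Big(I_{\{f(x)<f(y)\}}+\tfrac12 I_{\{f(x)=f(y)\}}\Big)\,d\rho^+(x)\,d\rho^-(y).\tag{1.1}$$

Its regret is $\operatorname{Reg}(f)=\mathcal R(f)-\inf_g\mathcal R(g)$, where $g$ ranges over measurable functions. For a convex loss $\phi$, let

$$\mathcal E(f)=\iint\phi\big(f(x)-f(y)\big)\,d\rho^+(x)\,d\rho^-(y),\tag{1.2}$$

and define $\mathcal E_S$ in the same way from $\hat\rho^\pm$. The measurable minimizers of $\mathcal E$ form the target set $\vartheta$.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space (RKHS), and write $K_x=K(x,\cdot)$. For $0<\lambda\le1$, the regularized solution and its data-free version are

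$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E_S(f)+\frac\lambda2\|f\|_K^2\Big\},\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.3}$$

**Definition 1.1** (see [1]). Fix $0<\theta<1$ and $0<\eta_*\le1$, and let $\eta_t=\eta_*t^{-\theta}$. The gradient descent iterates are $f_1^S=0$ and

$$f_{t+1}^S=(1-\eta_t\lambda)f_t^S-\frac{\eta_t}{mn}\sum_{i,j}\phi'_-\big(f_t^S(x_i^+)-f_t^S(x_j^-)\big)\big(K_{x_i^+}-K_{x_j^-}\big).\tag{1.4}$$

Chen, He and Pan [1] estimated the RKHS distances from $f_t^S$ to $f_\lambda$ and to $\vartheta$. Their examples include the hinge loss $\phi(u)=(1-u)_+$, for which $f_{S,\lambda}$ is the ranking support vector machine. Uematsu and Lee [2] showed that this loss favors integer-valued scores and so produces ties. Gao and Zhou [3] showed that a sequence can minimize the hinge risk without its regret tending to zero.

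However, $\mathcal R$ is discontinuous at a function with ties, since an arbitrarily small perturbation decides the order within each level set. Neither these results nor an estimate in norm determines the regret of the function actually computed. We therefore ask: *does the algorithm break the ties of its target in the correct order?*

The known positive results do not answer this. The consistency theorem of [3] needs a differentiable loss, and its bound for the hinge loss needs separable classes. The hinge-loss results of [4, 5] concern rules defined on pairs, which need not come from a score or define an order. As far as we know, Theorem 2.1 is the first to show that hinge-loss scores can be consistent for all densities. Our negative results concern the regularized solutions themselves, on a class of distributions that includes smooth densities.

Several ideas come from elsewhere. That a sharp peak of the kernel acts as extra regularization is familiar from benign overfitting for least squares [6, 7]. Local disturbances around sample points were used in [8] to prove inconsistency of interpolation. That an observation's influence on its own fit replaces the loss by a Moreau envelope is known in high-dimensional M-estimation [9]. In our setting this effect is vanishingly small, and smaller than the available bounds on $\|f_{S,\lambda}-f_\lambda\|_K$. We resolve it with an inequality of Kato's type, in the spirit of the $L^1$ theory of semilinear equations [10].

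## 2. Main Results

We assume that $\phi$ is nonnegative, convex, nonincreasing and $1$-Lipschitz, and that $c_0:=-\phi'_+(u_0)>0$ for some $u_0>0$. The hinge loss qualifies.

On $\mathcal X=[0,1]$ we consider the completely monotone kernels

$$K(x,y)=k(|x-y|),\qquad k(u)=\int_{(0,\infty)}e^{-cu}\,d\Lambda(c),\qquad\int_0^\infty k(u)\,du<\infty,\tag{2.1}$$

where $\Lambda$ is a probability measure. Denote

$$v=1-k,\qquad\omega(h)=\int_0^hu\,v'(u)\,du,\qquad\tau=v(1/M),\qquad w=\omega(1/M),\qquad\chi=\frac{Nw}{\tau}.\tag{2.2}$$

We call $k$ *regular* if $\omega(h)\le C_kh^2v'(h)$ for some constant $C_k$ and all small $h$. Limits are taken along sequences of parameters $(m,n,\lambda,T)$ with

$$\lambda\to0,\qquad\lambda M\to\infty,\qquad\frac{\lambda T^{1-\theta}}{\log N}\to\infty,\qquad T^\theta\ge(N/\tau)^2.\tag{2.3}$$

The last two conditions only ask for enough iterations.

We call $(\rho^+,\rho^-)$ *overlapping* if $L=d\rho^+/d\rho^-$ exists, satisfies $1/2\le L\le2$, and has a continuous distribution function under $\rho^-$. The densities $p^+(x)=x+1/2$ and $p^-(x)=1$ on $[0,1]$ give an example.

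**Theorem 2.1.** *Assume (2.1) and (2.3).*

1. *If $\chi\to0$, then $E\operatorname{Reg}(f_T^S)\to0$ for every pair of distributions with Lebesgue densities.*
2. *Let $\phi$ be the hinge loss and let $k$ be regular. If $\liminf\chi>0$, then $\liminf E\operatorname{Reg}(f_T^S)>0$ for every overlapping pair with continuous positive densities.*

*Hence, for the hinge loss and a regular kernel, the algorithm is consistent for all densities if and only if $\chi\to0$. The same statements hold for $f_{S,\lambda}$.*

Table 1 evaluates the criterion for the exponential kernels, which include the Laplace kernel, and for

$$k_*(u)=\sum_{j\ge1}\frac{e^{-2^ju}}{j(j+1)}.\tag{2.4}$$

All of them are regular. For $k_*$, splitting the series at $j=\log_2(1/h)$ gives $v(h)\asymp1/\log(1/h)$ and $hv'(h)\asymp1/\log^2(1/h)$.

**Table 1:** The criterion of Theorem 2.1 for the hinge loss.

| Kernel | Order of $v(h)$ | Order of $\omega(h)$ | Order of $\chi$ | Consistent for all densities |
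|---|---|---|---|---|
| $e^{-u^a}$, $0<a\le1$ | $h^a$ | $h^{1+a}$ | $N/M$ | never |
| $k_*$ | $1/\log(1/h)$ | $h/\log^2(1/h)$ | $N/(M\log M)$ | exactly when $N=o(M\log M)$ |

The upper bound in [1] led its authors to stress the balance of the samples. Here balance is necessary: adding too many examples of one class destroys consistency.

The next theorem shows that no universal kernel makes the data-free solution consistent, and that the Gaussian kernel fails on samples as well.

**Theorem 2.2.** *Let $\phi$ be the hinge loss and let $(\rho^+,\rho^-)$ be overlapping.*

1. *On any $\mathcal X$, if $\mathcal H_K$ is dense in $L^1(\rho)$, then $\liminf_{\lambda\to0}\operatorname{Reg}(f_\lambda)>0$.*
2. *Let $K(x,y)=e^{-(x-y)^2/\sigma^2}$ on $[0,1]$, with $\sigma$ fixed, and let the densities be continuous and positive. If $\lambda\to0$ and $\lambda M\to\infty$, then $\liminf E\operatorname{Reg}(f_{S,\lambda})>0$.*

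The positive result extends to general spaces, such as $[0,1]^d$ with Lebesgue measure.

**Corollary 2.3.** *Let $\mu$ be an atomless probability measure on a compact metric space $\mathcal X$. There is a Mercer kernel, depending only on $(\mathcal X,\mu)$, with the following property. Use the hinge loss, let $N=o(M\log M)$, and assume (2.3) with $\tau$ computed from $k_*$. Then $E\operatorname{Reg}(f_T^S)\to0$ for all $\rho^\pm\ll\mu$. If also the pair is overlapping and $\lambda^2M\to\infty$, then*

$$E\|f_T^S-f_\lambda\|_K^2\to0,\qquad E\operatorname{Reg}(f_T^S)\to0,\qquad\liminf\operatorname{Reg}(f_\lambda)>0.\tag{2.5}$$

For instance, one may take $m=n$, $\lambda=m^{-1/4}$, $\theta=1/2$ and $T=m^5$. By (2.5), the vanishing sample error $f_T^S-f_\lambda$ is what makes the ranking optimal.

Informally, a positive training point raises its own score above nearby scores by about $\tau/(\lambda m)$ times its dual coefficient, and a negative point lowers its score in the same way. Where training scores are tied, test scores therefore reveal the dual coefficients, which encode the likelihood ratio. The other points add local noise of order $w/\lambda$, and $\chi$ is the ratio of this noise to the weaker of the two signals.

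The same proof applies to the ordinary support vector machine. Write $[u]=\min\{1,u_+\}$.

**Corollary 2.4.** *Assume (2.1), $\lambda\to0$, $\lambda M\to\infty$ and $\chi\to0$. Let $g\in\mathcal H_K$ minimize*

$$\frac1m\sum_i\big(1-g(x_i^+)\big)_++\frac1n\sum_j\big(1+g(x_j^-)\big)_++\frac\lambda2\|g\|_K^2.$$

*Then $E\int|\hat r-r|\,d\rho\to0$ for every pair of densities, where*

$$\hat r=\frac{[n\lambda(1+g)/\tau]}{[n\lambda(1+g)/\tau]+[m\lambda(1-g)/\tau]}.\tag{2.6}$$

Because this machine converges to $\operatorname{sign}(2r-1)$, its outputs are usually held to carry no asymptotic information on class probabilities [11]. Corollary 2.4 recovers the probabilities from a single fit by magnifying the deviations from $\pm1$.

These results are asymptotic, and we claim no rate. The kernel of Corollary 2.3 is obtained by composition with a map to $[0,1]$. We do not know whether Theorem 2.1 has an analogue for radial kernels in dimension $d\ge2$.

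## 3. Proof of Main Results

We work with the rescaled functions $F=\lambda f_{S,\lambda}$ and $F_T=\lambda f_T^S$. The first lemma collects standard facts in the form we need (compare [1] and [12, Chapter 5]). Part (3) is the only property of the iterates used in proving Theorem 2.1, so that proof also covers $f_{S,\lambda}$.

**Lemma 3.1.** *(1) There are $\alpha_{ij}\in-\partial\phi\big(f_{S,\lambda}(x_i^+)-f_{S,\lambda}(x_j^-)\big)\subset[0,1]$ such that, with $b_i=\frac1n\sum_j\alpha_{ij}$ and $a_j=\frac1m\sum_i\alpha_{ij}$,*

$$F=\int K_x\,d\nu(x),\qquad\nu=\frac1m\sum_ib_i\delta_{x_i^+}-\frac1n\sum_ja_j\delta_{x_j^-},\qquad\|F\|_K^2\le2\phi(0)\lambda.\tag{3.1}$$

*(2) For the hinge loss, there is a measurable $\alpha(x,y)\in-\partial\phi(f_\lambda(x)-f_\lambda(y))$ with $\lambda f_\lambda=\iint\alpha(x,y)(K_x-K_y)\,d\rho^+d\rho^-$. Moreover, $\|\lambda f_\lambda\|_K^2\le2\lambda$ and $E\|f_{S,\lambda}-f_\lambda\|_K^2\le8/(\lambda^2M)$.*

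*(3) Under (2.1) and (2.3), $\|F_T-F\|_K=o(\tau/N)$ uniformly over samples.*

*Proof.* The representation in (1) is the optimality condition. The bounds on $\|F\|_K$ and $\|\lambda f_\lambda\|_K$ follow by comparison with $f=0$.

For (2), let $g_\alpha=\iint\alpha(x,y)(K_x-K_y)\,d\rho^+d\rho^-$. The continuous concave functional $\iint\alpha\,d\rho^+d\rho^--\|g_\alpha\|_K^2/(2\lambda)$ has a maximizer on the weakly compact set $\{0\le\alpha\le1\}\subset L^2(\rho^+\otimes\rho^-)$. Its gradient there is $1-f(x)+f(y)$, where $f=g_\alpha/\lambda$. Hence $\alpha\in-\partial\phi(f(x)-f(y))$ after a change on a null set. Thus zero is a subgradient of the regularized risk at $f$, and $f=f_\lambda$.

The vector $G=\lambda f_\lambda-\frac1{mn}\sum_{i,j}\alpha(x_i^+,x_j^-)(K_{x_i^+}-K_{x_j^-})$ is a subgradient of the empirical objective at $f_\lambda$. Strong convexity gives $\lambda\|f_{S,\lambda}-f_\lambda\|_K\le\|G\|_K$. Since $G$ is an average of centered terms that are independent when they share no index, $E\|G\|_K^2\le4(1/m+1/n)$.

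For (3), induction gives $\lambda\|f_t^S\|_K\le2$, so the subgradient used in (1.4) has norm at most $4$. With $d_t=\|f_t^S-f_{S,\lambda}\|_K\le4/\lambda$, strong convexity yields $d_{t+1}^2\le(1-\eta_t\lambda)d_t^2+16\eta_t^2$. Iterating from $t_0=\lceil T/2\rceil$, we obtain

$$\lambda^2d_T^2\le16e^{-\lambda\eta_T(T-t_0)}+16\lambda\eta_{t_0}.$$

Concavity of $v$ gives $\tau\ge v(1)/M$. By (2.3), both terms are therefore $o(\tau^2/N^2)$. □

For an overlapping pair, define the optimal rank $q(x)=\rho^-\{y:L(y)\le L(x)\}$. It is uniform on $[0,1]$ under $\rho^-$. Under $\rho^+$, its density is the quantile function $\ell$ of $L$ under $\rho^-$. This function is strictly increasing, with values in $[1/2,2]$.

**Lemma 3.2.** *(1) For every nondecreasing $G$, one has $\operatorname{Reg}(f)\le4\int|r-G(f)|\,d\rho$.*

*(2) Let the pair be overlapping, and let $H_f(s)=\rho^-\{f\le s\}$. If $\operatorname{Reg}(f)\to0$ along a sequence, then $\int|H_f(f)-q|\,d\rho\to0$.*

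*Proof.* Symmetrizing (1.1) gives the well-known identity (see [4])

$$\operatorname{Reg}(f)=\iint\big(r(x)-r(y)\big)_+\Big(I_{\{f(x)<f(y)\}}+\tfrac12I_{\{f(x)=f(y)\}}\Big)\,d\rho(x)\,d\rho(y).$$

If $f(x)\le f(y)$, then $r(x)-r(y)\le|r(x)-G(f(x))|+|r(y)-G(f(y))|$. This proves (1).

For (2), let $P=\rho^-\otimes\rho^-$. Since $r=L/(1+L)$ has no atoms, for every $\delta>0$ we have

$$\int|H_f(f)-q|\,d\rho^-\le2P\{r(x)>r(y),\,f(x)\le f(y)\}\le\frac{4\operatorname{Reg}(f)}\delta+2P\{|r(x)-r(y)|\le\delta\}.$$

The last term vanishes as $\delta\to0$, and $\rho\le3\rho^-$. □

For kernels (2.1), we write $K(x)=k(|x|)$ and regard $F=K*\nu$ and $F_T$ as elements of the RKHS on the whole line. This does not change the norms in Lemma 3.1. Densities are extended by zero. Let $D_hg(x)=2g(x)-g(x+h)-g(x-h)$.

**Lemma 3.3.** *One has $\omega(h)=\int_0^h(v(h)-v(u))\,du$, and $\omega(h)/h^2$ is nonincreasing. Moreover,*

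$$\|D_hK\|_1\le8\omega(h),\qquad D_hK(x)\ge hv'(h)\quad\text{for }|x|\le h/4.\tag{3.2}$$

*Proof.* The first identity is integration by parts. The second assertion holds because $\omega(h)/h^2=\int_0^1sv'(hs)\,ds$ and $v'$ decreases.

Convexity of $k$ gives $D_hK(x)\le0$ for $|x|\ge h$, and $D_hK(x)\le2(k(|x|)-k(h))$ for $|x|<h$. Since $\int D_hK=0$, we get $\|D_hK\|_1=2\int(D_hK)_+\le8\omega(h)$. For $|x|\le h/4$,

$$D_hK(x)\ge2\big(k(|x|)-k(h-|x|)\big)\ge2(h-2|x|)v'(h)\ge hv'(h).\qquad\square$$

The following Kato-type inequality lets us test the optimality condition against the indicator of a level set.

**Lemma 3.4.** *Assume (2.1). The RKHS on $\mathbb R$ contains $C_c^\infty(\mathbb R)$. If $\sigma$ is a finite signed measure, $U=K*\sigma$, $0\le\zeta\in C_c^\infty(\mathbb R)$ and $s\in\mathbb R$, then*

$$\int_{\{U>s\}}\zeta\,d\sigma\ge-\|\zeta\|_K\|U\|_K,\qquad\int_{\{U<s\}}\zeta\,d\sigma\le\|\zeta\|_K\|U\|_K.\tag{3.3}$$

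*Proof.* Let $\mathcal F$ denote the Fourier transform. By [13, Theorem 10.12], the RKHS consists of the continuous $f\in L^2$ for which $\|f\|_K^2=\frac1{2\pi}\int|\mathcal Ff|^2/\mathcal FK$ is finite. Here

$$\mathcal FK(\xi)=\int\frac{2c}{c^2+\xi^2}\,d\Lambda(c)$$

is a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [14, Theorem 7.3]. That is,

$$\frac1{\mathcal FK(\xi)}=c_1+c_2\xi^2+\int_{(0,\infty)}\frac{\xi^2}{\xi^2+u}\,d\Sigma(u),$$

where $c_1,c_2\ge0$ and $\Sigma$ is a positive measure with $\int(1+u)^{-1}d\Sigma<\infty$. This is $O(1+\xi^2)$, which proves the first assertion.

Since $\xi^2/(\xi^2+u)=\int(1-\cos\xi y)\frac{\sqrt u}2e^{-\sqrt u|y|}\,dy$, Plancherel's theorem gives

$$\|f\|_K^2=c_1\int f^2+c_2\int(f')^2+\frac12\iint\big(f(x)-f(y)\big)^2J(x-y)\,dx\,dy\tag{3.4}$$

with $J\ge0$. The middle term is omitted if $c_2=0$.

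Let $\Theta:\mathbb R\to[-1,1]$ be smooth, nondecreasing and Lipschitz. By (3.4), $V=\zeta\Theta(U)$ belongs to the RKHS, so $\int V\,d\sigma=\langle U,V\rangle_K$. Writing $\Delta g=g(x)-g(y)$, we have

$$\Delta U\,\Delta V=\zeta(x)\,\Delta U\,\Delta\Theta(U)+\Theta(U(y))\,\Delta U\,\Delta\zeta\ge-|\Delta U||\Delta\zeta|.$$

Likewise $UV\ge-|U|\zeta$ and, if $c_2>0$, $U'V'\ge-|U'||\zeta'|$. The Cauchy–Schwarz inequality now gives $\langle U,V\rangle_K\ge-\|U\|_K\|\zeta\|_K$. Let $\Theta$ converge pointwise to $I_{(s,\infty)}$, or to $-I_{(-\infty,s)}$, and use bounded convergence. □

Now we construct the link between scores and likelihood ratios. Define

$$\Phi^+(s)=\frac\lambda n\sum_j\phi\Big(\frac{s-F(x_j^-)}\lambda\Big),\qquad\Phi^-(s)=\frac\lambda m\sum_i\phi\Big(\frac{F(x_i^+)-s}\lambda\Big).$$

These convex functions have slopes in $[-1,0]$ and $[0,1]$, respectively, and

$$-b_i\in\partial\Phi^+(F(x_i^+)),\qquad a_j\in\partial\Phi^-(F(x_j^-)).\tag{3.5}$$

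Let $-B$ and $A$ be the derivatives of their Moreau envelopes with parameters $\tau/m$ and $\tau/n$. Equivalently,

$$-B(s)\in\partial\Phi^+\Big(s+\frac{\tau B(s)}m\Big),\qquad A(s)\in\partial\Phi^-\Big(s-\frac{\tau A(s)}n\Big).\tag{3.6}$$

Then $A$ is nondecreasing and $B$ is nonincreasing. Both take values in $[0,1]$ and are $(N/\tau)$-Lipschitz.

**Proposition 3.5.** *Under the assumptions of Theorem 2.1(1), with densities $p^\pm$,*

$$\Gamma:=\int\big|A(F_T)p^--B(F_T)p^+\big|\,dx\to0\quad\text{in probability}.\tag{3.7}$$

*Proof.* *Step 1: each point's own contribution.* Put

$$h=\frac{\min\{\chi^{-1/4},\sqrt M\}}M,\qquad\varepsilon=\frac{\chi^{1/4}\tau}N.$$

Then $h\to0$ and $Mh\to\infty$. Lemma 3.3 eventually gives $\omega(h)\le(Mh)^2w\le\chi^{1/4}\varepsilon$. Let $P_h$ be the uniform density on $[-h,h]$, and set

$$\tilde p^\pm=P_h*\hat\rho^\pm,\qquad\psi=K-K*P_h=\frac1{2h}\int_0^hD_uK\,du,\qquad W^\pm=\psi*\hat\rho^\pm.$$

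Kernel density estimates with such bandwidths are $L^1$-consistent for every density [15], so $\|\tilde p^\pm-p^\pm\|_1=o_P(1)$. Also, $\|W^\pm\|_K\le\sup_{|u|\le h}\|K_0-K_u\|_K=\sqrt{2v(h)}$.

By Lemma 3.3, $\|\psi\|_1\le4\omega(h)$ and $\psi(0)=v(h)-\omega(h)/h$. Both $v(h)-\tau$ and $\omega(h)/h$ lie in $[0,M\omega(h)]$, so $|\psi(0)-\tau|\le M\omega(h)$.

By Markov's inequality, the set $\Omega=\{|W^+|+|W^-|>\varepsilon\}$ has Lebesgue measure at most $8\chi^{1/4}$. Call $x_i^+$, respectively $x_j^-$, *good* if

$$\Big|W^+(x_i^+)-\frac\tau m\Big|+|W^-(x_i^+)|\le\varepsilon,\qquad\text{respectively}\qquad|W^+(x_j^-)|+\Big|W^-(x_j^-)-\frac\tau n\Big|\le\varepsilon.$$

A point's own term differs from $\tau/m$, respectively $\tau/n$, by at most $\omega(h)\le\varepsilon/2$. So the point is good unless it falls in a set, determined by the other points, of Lebesgue measure at most $16\chi^{1/4}$. By absolute continuity, the fraction of bad points in each class is $o_P(1)$.

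*Step 2: comparison with a level.* Fix $s$, and let $U_s=F-B(s)W^++A(s)W^-$. Then $U_s=K*\sigma_s$, where

$$\sigma_s=\frac1m\sum_i(b_i-B(s))\delta_{x_i^+}-\frac1n\sum_j(a_j-A(s))\delta_{x_j^-}+\big(B(s)\tilde p^+-A(s)\tilde p^-\big)dx.$$

By (3.1) and Step 1, $\sup_s\|U_s\|_K\to0$.

At a good positive point where $U_s>s+\varepsilon$, we have $F>s+\tau B(s)/m$. Monotonicity of the subdifferential, with (3.5) and (3.6), then gives $b_i\le B(s)$. At a good negative point where $U_s>s+\varepsilon$, we have $F>s-\tau A(s)/n$, so $a_j\ge A(s)$. Thus the good atoms of $\sigma_s$ in $\{U_s>s+\varepsilon\}$ are nonpositive. In the same way, those in $\{U_s<s-\varepsilon\}$ are nonnegative.

For each fixed $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$, Lemma 3.4 therefore gives

$$\begin{aligned}\sup_s\int_{\{U_s>s+\varepsilon\}}\zeta\,\big(A(s)p^--B(s)p^+\big)\,dx&\le o_P(1),\\ \sup_s\int_{\{U_s<s-\varepsilon\}}\zeta\,\big(B(s)p^+-A(s)p^-\big)\,dx&\le o_P(1).\end{aligned}\tag{3.8}$$

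*Step 3: localization.* Fix $0<\delta<1$. Approximating $p^\pm$ in $L^1$ by continuous functions, choose finitely many nonnegative $\zeta_l\in C_c^\infty(\mathbb R)$ and constants $p_l^\pm\ge0$ such that $\sum_l\zeta_l\le1$, with equality on $[0,1]$, and

$$\sum_le_l\le\delta^2,\qquad e_l:=\int\zeta_l\big(|p^+-p_l^+|+|p^--p_l^-|\big)\,dx.$$

Let $p_l=p_l^++p_l^-$ and $g_l=p_l^-A-p_l^+B$. The function $g_l$ is nondecreasing, bounded in absolute value by $p_l$, and $(p_lN/\tau)$-Lipschitz.

Outside $\Omega$, the inequality $F>s+2\varepsilon$ implies $U_s>s+\varepsilon$. By (3.8), uniformly over all $s$ with $g_l(s)>\delta p_l$,

$$\delta p_l\int_{\{F>s+2\varepsilon\}}\zeta_l\,dx\le e_l+o_P(1).$$

These sets are nested, and their union is $\{g_l(F-2\varepsilon)>\delta p_l\}$. Hence

$$\int\zeta_l\,\big(g_l(F-2\varepsilon)\big)_+\,dx\le\delta p_l\int\zeta_l\,dx+\frac{e_l}\delta+o_P(1).$$

The second line of (3.8) gives the same bound for the negative part of $g_l(F+2\varepsilon)$. Since $\varepsilon$ and $\|F_T-F\|_\infty$ are $o(\tau/N)$, we may replace $F\pm2\varepsilon$ by $F_T$. Summing over $l$ gives

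$$\Gamma\le\delta^2+2\big(\delta(2+\delta^2)+\delta\big)+o_P(1)\le9\delta+o_P(1).$$

As $\delta$ is arbitrary, (3.7) follows. □

All the negative results rest on one obstruction: a hinge-loss solution cannot correctly order the points on which it was trained.

**Lemma 3.6.** *Use the hinge loss, let the pair be overlapping, let $\mathcal H_K$ be dense in $L^1(\rho)$, and let $\lambda\to0$. Let $(f,\mu^\pm)$ be either $(f_\lambda,\rho^\pm)$, or $(f_{S,\lambda},\hat\rho^\pm)$ with $M\to\infty$. There is no sequence of measurable functions $Y^\pm:\operatorname{supp}\mu^\pm\to[0,1]$ such that $\int|Y^\pm-q|\,d\mu^\pm\to0$ in probability and*

$$\begin{aligned}Y^+(x)<Y^+(x')&\implies f(x)\le f(x'),\\ Y^-(y')<Y^-(y)&\implies f(y')<f(y),\\ Y^+(x)<Y^-(y)&\implies f(x)-f(y)<1.\end{aligned}\tag{3.9}$$

*Proof.* Suppose there is one, and let $\alpha$ be the weights from Lemma 3.1. They equal $1$ where $f(x)-f(y)<1$ and $0$ where $f(x)-f(y)>1$. For $g\in C[0,1]$ and $g_0\in\mathcal H_K$, the representation of $\lambda f$ gives

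$$\Big|\iint\big(g(q(x))-g(q(y))\big)\,\alpha\,d\mu^+d\mu^-\Big|\le\sqrt{2\lambda}\,\|g_0\|_K+\int|g\circ q-g_0|\,d(\mu^++\mu^-).$$

The last term has expectation $\|g\circ q-g_0\|_{L^1(\rho)}$. By density, the left side tends to zero in probability.

Pass to a subsequence along which this convergence holds almost surely for a countable dense set of $g$. Arrange the same for the assumed convergence of $Y^\pm$, and for the weak convergence of the laws of $q$ under $\mu^\pm$. Fix an outcome at which all of these hold.

Push $\alpha\,d\mu^+d\mu^-$ and $(1-\alpha)\,d\mu^+d\mu^-$ forward by $(Y^+,Y^-)$. Along a further subsequence they converge weakly to measures $\gamma_1$ and $\gamma_0$ on $[0,1]^2$, with $\gamma_0+\gamma_1=\ell(u)\,du\,dz$. These have three properties:

- (i) the two marginals of $\gamma_1$ coincide;
- (ii) $\gamma_0\{u<z\}=0$;
- (iii) if $(u,z)\in\operatorname{supp}\gamma_0$, then $\gamma_1\big((u,1]\times[0,z)\big)=0$.

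Property (i) follows from the displayed estimate. Property (ii) follows from the third line of (3.9), since $\{u<z\}$ is open. For (iii), fix $t>0$. Eventually there is a pair with $\alpha(x,y)<1$, $Y^+(x)<u+t$ and $Y^-(y)>z-t$. It satisfies $f(x)-f(y)\ge1$. By (3.9), every pair with $Y^+(x')>u+t$ and $Y^-(y')<z-t$ has $f(x')-f(y')>1$, and so $\alpha(x',y')=0$. Pass to the limit on this open rectangle and let $t\to0$.

Take $(u,z)\in\operatorname{supp}\gamma_0\cap(0,1)^2$ and a small $t>0$. On $[0,t)$, the first marginal of $\gamma_1$ has mass at least $t(1-t)/2$ by (ii), and the second has mass at most $t\int_0^u\ell$ by (iii). Thus $\int_0^u\ell\ge1/2$. On $(1-t,1]$, the second marginal has mass at least $t(1-2t)$, and the first has mass at most $2t(1-z)$. Thus $z\le1/2$.

Define $u_*$ by $\int_0^{u_*}\ell=1/2$. Since $\ell$ is strictly increasing with integral one, $u_*>1/2$. The absolutely continuous measure $\gamma_0$ is carried by $[u_*,1]\times[0,1/2]$. On $(1/2,u_*)$, the marginals of $\gamma_1$ therefore have densities $\ell$ and $1$. By (i), $\ell=1$ almost everywhere on this interval, a contradiction. □

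We can now prove the theorems.

*Proof of Theorem 2.1(1).* Let $\iota=\inf_s(A(s)+B(s))$. If $\iota>0$, then $G=A/(A+B)$ is nondecreasing, and

$$|r-G(F_T)|\,(p^++p^-)=\frac{|B(F_T)p^+-A(F_T)p^-|}{A(F_T)+B(F_T)}.$$

Lemma 3.2(1) gives $\operatorname{Reg}(f_T^S)\le4\Gamma/\iota$.

We need a second bound for small $\iota$. Write $f=f_{S,\lambda}$. Eventually $\tau/(\lambda M)\le u_0/2$, and then (3.6) gives, for all $z$,

$$A(\lambda z)\ge c_0\,\hat\rho^+\{f\le z+u_0/2\},\qquad B(\lambda z)\ge c_0\,\hat\rho^-\{f\ge z-u_0/2\}.$$

Let $\Psi$ equal $1$ on $(-\infty,u_0/4]$, equal $0$ on $[u_0/2,\infty)$, and be linear between. Put $R=\sqrt{2\phi(0)/\lambda}$. Symmetrization, contraction and the Rademacher bound for an RKHS ball [16] give

$$E\sup_{\|g\|_K\le R,\ z\in\mathbb R}\Big|\int\Psi\big(\pm(g-z)\big)\,d(\hat\rho^\pm-\rho^\pm)\Big|=O\Big(\frac{R+1}{\sqrt M}\Big)\to0.$$

Only $|z|\le R+u_0$ matters here, since otherwise the integrand is constant. Eventually $\|f_T^S-f\|_\infty\le u_0/4$. Uniformly in $z$, it follows that

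$$\mathcal R(f_T^S)\le\rho^+\{f_T^S\le z\}+\rho^-\{f_T^S\ge z\}\le\frac{A(\lambda z)+B(\lambda z)}{c_0}+o_P(1).$$

Thus $\operatorname{Reg}(f_T^S)\le\iota/c_0+o_P(1)$. The two bounds together give $\operatorname{Reg}(f_T^S)\le2\sqrt{\Gamma/c_0}+o_P(1)$. Proposition 3.5 and the boundedness of the regret complete the proof. □

*Proof of Theorem 2.1(2).* Suppose that $E\operatorname{Reg}(f_T^S)\to0$ along a subsequence. Exchanging the classes and negating the scores preserves the hypotheses, so we may assume $m\le n$. Then

$$\tau/n=O(w),\qquad w\le\tau/m=o(\lambda),\qquad\|F_T-F\|_\infty=o(w).\tag{3.10}$$

Let $H(s)=\rho^-\{F_T\le s\}$. By Lemma 3.2(2) and the positivity of the densities, $E\int_0^1|H(F_T)-q|\,dx\to0$. We transfer this ordering to the training points.

*Step 1: nearby points have the correct rank.* Choose $x$ uniformly from the sample points of one class. Let $\xi$ be independent and uniform on a subinterval of $[-2/m,2/m]$ of length at least $c/m$, where $c>0$ is fixed. We claim that

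$$H(F_T(x+\xi))-q(x)=o_P(1).\tag{3.11}$$

Given $S$, the point $x+\xi$ has a density whose squared $L^2$ norm has expectation at most $\|p^\pm\|_2^2+1/c$. By the Cauchy–Schwarz inequality, with probability tending to one it avoids any sample-dependent set whose expected Lebesgue measure tends to zero. Apply this to the set of $y\in[-2/m,1+2/m]$ that lie outside $[0,1]$ or at which $|H(F_T(y))-q(y)|$ exceeds a fixed tolerance. Uniform continuity of $q$ gives (3.11).

*Step 2: corrected training scores.* Define $Z(x_i^+)=F(x_i^+)-\tau b_i/m$ and $Z(x_j^-)=F(x_j^-)$. With $u$ independent and uniform on $[0,1/m]$, let $\bar Z(x)=\frac12(F_T(x+u)+F_T(x-u))$.

Consider $\frac12D_uF(x)=\frac12(D_uK*\nu)(x)$. By (3.2) and the boundedness of the densities, the other sample points contribute $O(w)$ in expected absolute value. A negative point's own term has size at most $\tau/n=O(w)$. A positive point's own term is $b_iv(u)/m$, and

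$$E\,\frac{\tau-v(u)}m=\int_0^{1/m}\big(v(1/m)-v(u)\big)\,du=w.$$

Together with (3.10), (3.11) and the monotonicity of $H$, this gives, for both classes,

$$Z(x)-\bar Z(x)=O_P(w),\qquad H(\bar Z(x))-q(x)=o_P(1).\tag{3.12}$$

Choose $x_i^+$ and $x_j^-$ independently and uniformly. Outside an event of probability $o(1)$, the inequality $q(x_i^+)<q(x_j^-)$ implies $\bar Z(x_i^+)<\bar Z(x_j^-)$. It then gives $F(x_i^+)-F(x_j^-)\le\tau/m+O_P(w)<\lambda$, and so $\alpha_{ij}=1$. Averaging over $j$ yields $b_i\ge1-q(x_i^+)-o_P(1)$. Since $\ell\le2$, for each $\kappa>0$ we obtain

$$\operatorname{Prob}\{b_i<\kappa\}\le4\kappa+o(1).\tag{3.13}$$

*Step 3: scores do not concentrate at scale $w$.* We show that, for every fixed $C$,

$$\sup_s\big(H(s+Cw)-H(s)\big)=o_P(1).\tag{3.14}$$

Fix $\kappa>0$, and let $h=\delta/m$ with $0<\delta\le1$. Let $y=x_i^++\xi$, where $i$ is uniform and $\xi$ is uniform on $[-h/4,h/4]$. By (3.2) and regularity, $x_i^+$ contributes at least

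$$\frac{b_i}m\,hv'(h)\ge\frac{b_i\,\omega(h)}{C_k\delta}$$

to $D_hF(y)$. The other points contribute at most $C'\omega(h)$ in expected absolute value, with $C'$ independent of $\delta$.

Fix $\delta$ so small that $\kappa/(C_k\delta)\ge1+C'/\kappa$. By (3.13) and Markov's inequality, with probability at least $1-5\kappa-o(1)$,

$$D_hF(y)\ge\omega(h)\ge\delta^2w.$$

On this event, $F_T(y)$ exceeds one of $F_T(y\pm h)$ by at least $\delta^2w/3$.

Fix $\beta>0$. Call a positive sample point $x$ *marked* if $|H-q(x)|\le\beta$ on some interval of length $\delta^2w/3$. Applying (3.11) to $y$ and $y\pm h$ shows that the expected fraction of unmarked points is at most $5\kappa+o(1)$.

For any $s$, consider the marked points with

$$q(x)\in I_s:=\big(H(s)+\beta,\ H(s+Cw)-\beta\big).$$

Their intervals lie in $[s,s+Cw]$. Two of these intervals are disjoint if the corresponding values of $q$ differ by more than $2\beta$. So these values of $q$ are covered by at most $3C/\delta^2$ intervals of length $4\beta$.

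By the Glivenko–Cantelli theorem, such points make up a fraction at most $24\beta C/\delta^2+o_P(1)$ of the positive sample. All positive points with $q\in I_s$ make up a fraction at least $|I_s|/2-o_P(1)$. Both estimates are uniform in $s$, so

$$\limsup E\sup_s\big(H(s+Cw)-H(s)\big)\le10\kappa+2\beta+48\beta C/\delta^2.$$

Letting $\beta\to0$ and then $\kappa\to0$ proves (3.14).

*Step 4: the contradiction.* Let $Y^\pm=H(Z)$ on the two samples. By (3.12) and (3.14), $\int|Y^\pm-q|\,d\hat\rho^\pm=o_P(1)$.

If $F(x_i^+)>F(x_{i'}^+)$, then $b_i\le b_{i'}$ by (3.5), so $Z(x_i^+)>Z(x_{i'}^+)$. This proves the first implication in (3.9). The second is immediate, and the third holds once $\tau/m<\lambda$. Finally, $\mathcal H_K$ is dense in $L^1(\rho)$ by Lemma 3.4. This contradicts Lemma 3.6. □

*Proof of Theorem 2.2.* (1) Suppose that $\operatorname{Reg}(f_\lambda)\to0$ along a sequence $\lambda\to0$. The functions $Y^\pm=H_{f_\lambda}(f_\lambda)$ satisfy (3.9), and they converge to $q$ by Lemma 3.2(2). This contradicts Lemma 3.6.

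(2) Write $f=f_{S,\lambda}$, and suppose that $E\operatorname{Reg}(f)\to0$ along a subsequence. The Gaussian kernel is universal, and $f$ extends to an entire function with $|f(z)|\le\|f\|_Ke^{2(\operatorname{Im}z)^2/\sigma^2}$ [12, Sections 4.4 and 4.6].

With probability tending to one, the oscillation of $f$ on $[0,1]$ is at least $1$. Indeed, when it is smaller, all $\alpha_{ij}=1$ and $F=\int K_x\,d(\hat\rho^+-\hat\rho^-)$. The norm of this integral converges in probability to a positive constant, whereas $\|F\|_K\le\sqrt{2\lambda}$.

On that event, every $s\in f([0,1])$ has a point $x_0\in[0,1]$ with $|f(x_0)-s|\ge1/2$. Jensen's formula on the disc of radius $2$ about $x_0$ shows that $f-s$ has $O(\log(1/\lambda))=O(\log M)$ zeros in $[0,1]$. Hence

$$Y:=H_f(f)=\int I_{\{f\ge s\}}\,dH_f(s)$$

has total variation $O(\log M)$. So does $|Y-q_0|$, for every fixed Lipschitz function $q_0$.

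The empirical distribution functions have uniform error $O_P(M^{-1/2})$. Integration by parts therefore gives $\int|Y-q_0|\,d(\hat\rho^\pm-\rho^\pm)=o_P(1)$. Approximating $q$ uniformly by $q_0$ and using Lemma 3.2(2), we get $\int|Y-q|\,d\hat\rho^\pm=o_P(1)$. Taking $Y^\pm=Y$ contradicts Lemma 3.6. □

*Proof of Corollary 2.3.* We first construct a continuous $\Pi:\mathcal X\to[0,1]$ that sends $\mu$ to Lebesgue measure and is injective on a Borel set of full measure.

Let $\mathcal G_j$ consist of the $g\in C(\mathcal X)$ for which there are finitely many compact sets, each of diameter less than $1/j$ and together of measure more than $1-2^{-j}$, whose images under $g$ are pairwise disjoint. This set is open. To see that it is dense, choose disjoint compact sets of sufficiently small diameter by inner regularity. Replace a given function on them by distinct nearby constants, and extend the change by Tietze's theorem.

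By Baire's theorem there is $g\in\bigcap_j\mathcal G_j$. By the Borel–Cantelli lemma, almost every point belongs to one of the compact sets at every sufficiently large level $j$, and $g$ is injective on these points. The law of $g$ is therefore atomless. Its distribution function $G$ is continuous, and is injective outside countably many closed intervals that are null for this law. Take $\Pi=G\circ g$.

Set $K(x,y)=k_*(|\Pi(x)-\Pi(y)|)$. The iterates (1.4) are those for the sample $\Pi(S)$, composed with $\Pi$, and the images of $\rho^\pm$ have Lebesgue densities. By the Lusin–Souslin theorem, every Borel function on $\mathcal X$ agrees almost everywhere with a Borel function of $\Pi$. Thus $\Pi$ preserves the optimal ranking risk, and $\mathcal H_K$ is dense in $L^1(\rho)$. The assertions follow from Theorem 2.1(1), Table 1, Theorem 2.2(1) and Lemma 3.1. □

*Proof of Corollary 2.4.* Put $F=F_T=\lambda g$, $\Phi^+(s)=(\lambda-s)_+$ and $\Phi^-(s)=(\lambda+s)_+$. The optimality condition gives the representation (3.1) with coefficients satisfying (3.5), and $\|F\|_K^2\le2\lambda$. These are the only properties of $F$ used in Proposition 3.5, so (3.7) holds.

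Solving (3.6) gives $B(s)=[m(\lambda-s)/\tau]$ and $A(s)=[n(\lambda+s)/\tau]$. Thus $\hat r=A(F)/(A(F)+B(F))$, and $A+B\ge1$ once $\lambda M\ge1$. It follows that $\int|\hat r-r|\,d\rho\le\Gamma$, which is bounded and tends to zero in probability. □
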